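# Sampling Online Social Networks via Optimal Crawling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online social network (OSN) usually offers several graphs on the same users, and many samplers on each graph. We determine the smallest error with which *any* crawler can estimate an average over the users of a large sparse random network with finitely many visible user types. The crawler may branch, switch graphs, buy uniform samples, adapt to all it has seen, and use any estimator. With budget $M$, the local minimax mean squared error is $(V^*+o(1))/M$, where $V^*$ is the value of an explicit convex program. A two-stage crawler attains this value without knowing the network. For large degrees, $\sqrt{V^*}$ approaches a transport cost, and with uniform seeds the limit is nearly attained by a crawler that is exactly unbiased however the network is wired. The formula tells exactly when the non-backtracking walk is optimal. It also reveals a phase transition in measuring a group of frequency $p$, where the cost jumps from $\log^2(1/p)$ to more than $p^{-1/2}$. Two graphs can each lie on the expensive side while their union lies on the cheap side.

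## I. Introduction

Averages over the users of an OSN are commonly measured by crawling. The available methods include the re-weighted random walk [2], frontier sampling [3], walks with uniform restarts [4], and non-backtracking, multigraph, stratified and self-repellent walks [5]–[8]. Wang, Ma, Xu and Li [1] call one method on one graph a *statistic*, and ask how to divide a budget among statistics and combine the results. For linear combinations of independent estimators, they prove that the whole budget should go to the best statistic, which they identify in a pilot stage.

That answer is relative to a given list of statistics. It leaves open the question behind the list: *on a given network, what is the least error that any use of the budget can achieve, and which crawler achieves it?* The lower bound of Chierichetti and Haddadan [9] covers all crawlers, but it concerns worst-case graphs and holds up to constants. It cannot tell whether a method can be improved on the network at hand.

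We answer the question exactly for multi-relational configuration networks with finitely many visible types and arbitrary mixing between the types, when the budget is large but small relative to the network. Two facts determine the answer. First, an undirected edge lets an estimator move value from one endpoint to the other without changing the average. Second, a crawler can follow only links that it has discovered, and a sparse network supplies them at a limited rate. We prove the following results.

- A convex program built from these two facts bounds the error of every crawler from below (Theorem 1). A two-stage crawler attains the bound (Theorem 3).
- For large degrees the program becomes a transport problem (Theorem 2). Its value is nearly attained by an estimator whose unbiasedness needs no model (Theorem 4).
- We give a necessary and sufficient condition for the non-backtracking walk to be optimal among all crawlers (Theorem 5).
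- Rare groups obey a square-root barrier when the rare types do not percolate (Theorem 6), and we determine the resulting phase transition in a family of networks (Theorem 7). Crawling graphs jointly can be exponentially cheaper than every way of crawling them separately (Corollary 1).

Section II gives the model, and Section III states the limit. Section IV constructs the crawlers. Section V compares existing strategies with the limit. Section VI discusses related work, and Section VII concludes. All proofs are in the Appendix.

## II. Graph Sampling Model

The network has $K$ undirected graphs on the same users. Each user has a *type* in a finite set $S$, which is seen when the user is visited. A type $x$ specifies the property value $f(x)$, the degree $d_k(x)$ in each graph $k$, and any other profile fields. Let $d(x)=\sum_k d_k(x)$.

The unknown parameter is $\theta=(\pi,Q_1,\dots,Q_K)$. Here $\pi>0$ is the distribution of types, and $Q_k$ is a symmetric nonnegative matrix with $\sum_yQ_k(x,y)=\pi(x)d_k(x)$. The target is $\bar f=\pi f=\sum_x\pi(x)f(x)$.

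A *link* is an edge seen from one endpoint. Its *class* is $e=(x,k)$ if that endpoint has type $x$ and the edge belongs to graph $k$. Let $\mathcal L$ be the set of classes with $d_k(x)>0$, and put
$$\mu_e=\pi(x)d_k(x),\qquad P_e(y)=Q_k(x,y)/\mu_e .$$
The configuration network on $n$ users divides the links of class $e$ at random among target types in the proportions $P_e$, and then pairs them uniformly. We let $n\to\infty$ at a fixed budget. A crawl then meets no cycles, and we take the limiting rules as our model.

The crawler receives one uniform user for free and may make two kinds of queries.

- It may follow an unused link of a visited user. A link of class $e=(x,k)$ costs $c_e=c_k\in(0,\infty)$. It leads to a new user whose type $y$ has law $P_e$, independently of the past. That user has $d_l(y)-\mathbf 1_{\{l=k\}}$ unused links in graph $l$.
- It may draw a uniform user at cost $c_0\in(0,\infty]$. We call this query $e=0$. The type has law $P_0=\pi$, and all links of the user are unused.

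Revisits are free. The value $c_0=\infty$ means that uniform sampling is unavailable. In that case we assume that $d(x)\ge3$ for all $x$ and that the *type graph*, which joins $x$ and $y$ when some $Q_k(x,y)>0$, is connected.

A *crawler* is any randomized adaptive rule that, given $M$, makes queries of total cost at most $M$ and outputs an estimate $\hat f$. Error at a single $\theta$ is not a useful criterion, because a constant guess can make it zero. We therefore use the local risk
$$R_M(\theta)=M\sup_{\theta'\in B_M(\theta)}\mathbb E_{\theta'}\big(\hat f-\bar f(\theta')\big)^2 .$$
Here $B_M(\theta)$ consists of the parameters with the same zero entries as $\theta$ and with $\|\theta'-\theta\|_\infty\le M^{-1/3}$. This risk plays the role of the asymptotic variance in [1] and also applies to biased estimators.

## III. Optimal Crawling Problem

### A. Allocations and Transfers

The expected number of unused links of class $j=(y,l)$ produced by one query is
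$$\Gamma\big((x,k),j\big)=P_{x,k}(y)\big(d_l(y)-\mathbf 1_{\{l=k\}}\big),\qquad \Gamma(0,j)=\mu_j .$$
Symmetry of the matrices $Q_k$ gives
$$\sum_{e\in\mathcal L}\mu_e\Gamma(e,j)=(d(y)-1)\mu_j. \tag{1}$$

An *allocation* $a$ gives the number $a_e$ of queries $e\in\mathcal L\cup\{0\}$ per unit of budget, with $a_0=0$ if $c_0=\infty$. The feasible allocations form the polytope
$$\mathcal A=\Big\{a\ge0:\ \sum_ec_ea_e\le1,\quad a_j\le\sum_ea_e\Gamma(e,j)\ \text{ for all }j\in\mathcal L\Big\}. \tag{2}$$
We call the second family of inequalities the *supply constraints*.

A *transfer* is a collection $b=(b_1,\dots,b_K)$ of antisymmetric functions on $S\times S$. For $e=(x,k)$, write $b_e(y)=b_k(x,y)$. The transferred property is
$$f_b(x)=f(x)+\sum_kd_k(x)\,P_{x,k}b_{x,k}.$$
Since $Q_k$ is symmetric and $b_k$ is antisymmetric, $\pi f_b=\bar f$ for every $b$. A transfer can make the property flatter, but the amounts transferred must then be measured by following links. Define
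$$\sigma_0^2(b)=\operatorname{Var}_\pi(f_b),\qquad \sigma_e^2(b)=\mu_e^2\operatorname{Var}_{P_e}(b_e)\quad(e\in\mathcal L),$$
and, with $0/0=0$,
$$\varsigma(a,b)=\sum_e\frac{\sigma_e^2(b)}{a_e},\qquad V(a)=\min_b\varsigma(a,b),\qquad V^*=\min_{a\in\mathcal A}V(a). \tag{3}$$
The function $\varsigma$ is jointly convex, and (3) is a second-order cone program.

### B. The Optimal Variance

**Theorem 1.** *For every $\theta$ and every crawler, $\liminf_{M\to\infty}R_M(\theta)\ge V^*$.*

Theorem 3 will show that equality is attained. Thus an allocation and a transfer capture, to first order, all that memory, branching and nonlinear estimation can contribute.

To interpret $V^*$, drop the supply constraints and put
$$W=\min_b\sum_e\sqrt{c_e}\,\sigma_e(b),$$
where $\infty\cdot0=0$. Call an allocation *smooth* if the rates $r_e=a_e/\mu_e$, $e\in\mathcal L$, are positive and
$$r_j\le(d(y)-1)\,r_e\quad\text{whenever } e\in\mathcal L,\ j=(y,l),\ \Gamma(e,j)>0 .$$

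**Theorem 2.** *We always have $V^*\ge W^2$. Let $d_{\min}=\min_xd(x)$ and $\lambda=\min_{e\in\mathcal L}c_e\mu_e/\sum_{j\in\mathcal L}c_j\mu_j$. If $\lambda(d_{\min}-1)>1$, there is a smooth $a\in\mathcal A$ with*
$$V^*\le V(a)\le\frac{W^2}{1-\varepsilon},\qquad \varepsilon=\frac1{\lambda(d_{\min}-1)} .$$

Multiplying all degrees by a common factor, with $\pi$ and the $P_e$ fixed, changes neither $W$ nor $\lambda$. Hence $V^*\to W^2$ as that factor grows.

The quantity $W$ is a transport cost. The flows $F_k(x,y)=Q_k(x,y)b_k(x,y)$ change the mass $\pi(x)f(x)$ into $\pi(x)f_b(x)$. Each link class charges a seminorm of the flow through it, and uniform sampling pays for the imbalance that remains. Different parts of the flow may use different graphs, so the choice of a best statistic in [1] is replaced by a choice of routes.

## IV. Adaptive Two-Stage Framework

### A. Attaining the Limit

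As in [1], a pilot stage precedes a regular stage. Our pilot estimates the whole program (3). Let $\Lambda=\log M$ and $T=\lceil\sqrt M\rceil$. A tilde marks a quantity computed from the pilot estimates $\tilde\pi$ and $\tilde P_e$.

**Algorithm 1 (two-stage crawling).**

1. Visit $\lceil M^{4/5}\rceil$ users. If $c_0<\infty$, draw them uniformly and let $\tilde\pi$ be their type frequencies. Otherwise use a non-backtracking walk on the union of the graphs, and re-weight the frequencies by $1/d(x)$.
2. Follow $\lceil M^{3/4}\rceil$ unused links of each class $e$. Let $\tilde P_e$ be the empirical law of the types reached.
3. Minimize $\tilde\varsigma(a,b)$ subject to $\sum_ec_ea_e\le1$, $\|b\|_\infty\le\Lambda$, $a_e\ge1/\Lambda$ for every available query, and
$$\sum_ea_e\tilde\Gamma(e,j)-a_j\ge1/\Lambda\qquad(j\in\mathcal L).$$
If $c_0=\infty$, omit the term $e=0$ and require $\max\tilde f_b-\min\tilde f_b\le M^{-1/4}$.
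4. Divide the remaining budget into rounds of $T$ units. In each round make $\lfloor a_eT\rfloor$ queries of each kind $e$. Let $\hat P_e$ be the empirical laws from these rounds, with $\hat P_0=\tilde\pi$ if $c_0=\infty$.
5. Output the following value, clipped to $[\min f,\max f]$:
$$\hat f=\hat P_0\tilde f_b+\sum_{e\in\mathcal L}\tilde\mu_e(\hat P_e-\tilde P_e)b_e .$$

If a step cannot be carried out, the algorithm outputs $\min f$.

**Theorem 3.** *For every $\theta$, Algorithm 1 satisfies $\lim_{M\to\infty}R_M(\theta)=V^*$.*

Theorems 1 and 3 identify $V^*$ as the exact local minimax constant. The algorithm is given only the list of types, the costs and the budget.

### B. Unbiasedness Without the Model

Algorithm 1 relies on the model. The next crawler uses the model only for tuning. Assume $c_0<\infty$ and $d_{\min}\ge2$. Fix a positive allocation $a$, a transfer $b$ and numbers $\beta_e$. Put $w_e=a_0/r_e$ and choose an integer $J\ge\max_e1/w_e$. One *run* proceeds as follows.

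Draw a uniform user, of type $x_0$, and offer weight $1/J$ to each of its links. These offers form generation 1. A link of class $e$ that is offered weight $w$ is followed with probability $\min(1,w/w_e)$, and then carries weight $w'=\max(w,w_e)$. If its generation is less than $J$ and it reaches a user of type $y$, it offers $w'/(d(y)-1)$ to each of that user's other links in the next generation. Repeated offers are handled separately. The run outputs
$$Z=f(x_0)+\sum_kd_k(x_0)\beta_{x_0,k}+\sum_{\text{links followed}}w'\big(b_e(y)-\beta_e\big).$$

**Theorem 4.** *On every finite undirected network with types in $S$, however it is wired, $\mathbb EZ$ equals the average of $f$. If $a\in\mathcal A$ is smooth and $\beta_e=P_eb_e$, then in the model*
$$\mathbb E[\text{cost of a run}]\cdot\operatorname{Var}Z\le\varsigma(a,b).$$
*For fixed $a,b,J$, this bound holds up to $O(\delta)$ on any such finite network in which the radius-$J$ neighborhood of a uniform user is within total variation distance $\delta$ of that in the model.*

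The product in Theorem 4 is the asymptotic variance per unit of budget of an average of independent runs. A smooth allocation with $a_0=0$ can be given a small positive $a_0$ at arbitrarily small loss. So exactly unbiased crawlers approach $V^*$ whenever an optimal allocation is smooth. Under the condition of Theorem 2, they come arbitrarily close to $V^*/(1-\varepsilon)$ or better.

## V. Evaluation of Sampling Strategies

We now compare existing strategies with the limit analytically. When $K=1$, we identify link classes with types and write $P(x,y)=P_x(y)$.

### A. The Non-Backtracking Walk

Let $K=1$, $c_1=1$ and $d_{\min}\ge3$, and let the type graph be connected. Put $\bar d=\pi d$ and $\nu(x)=\mu_x/\bar d$. The types along a non-backtracking walk form a Markov chain with matrix $P$ and stationary law $\nu$. Let $u$ solve
$$u-Pu=\bar d\,(f-\bar f)/d,$$
and put $v(x)=\operatorname{Var}_{P_x}(u)$. By the Markov chain central limit theorem, the walk re-weighted by $1/d$ has asymptotic variance $\sigma^2=\sum_x\nu(x)v(x)$. Assume $\sigma^2>0$.

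**Theorem 5.** *Let $\kappa=\max\{\max_xv(x),\ \operatorname{Var}_\pi(u+Pu)/c_0\}$. Then $\sigma^4/\kappa\le V^*\le\sigma^2$. Moreover, $V^*=\sigma^2$ if and only if $v$ is constant and $\operatorname{Var}_\pi(u+Pu)\le c_0\sigma^2$.*

In the ordinary configuration model, $P_x=\nu$ for all $x$. Then $v$ and $Pu$ are constant, and $\pi\le(\bar d/d_{\min})\nu$. So the non-backtracking walk is optimal among all crawlers, for every property, as soon as $c_0\ge\bar d/d_{\min}$.

### B. Rare Groups

Let $f$ be the indicator of a type $z$ of frequency $p$. Let $K=1$, $c_1=1$ and $c_0\in[1,\infty]$. The ratio $V^*/p^2$ is the coefficient of $\eta^{-2}$ in the budget needed for relative error $\eta$, as $\eta\to0$. Uniform sampling at unit cost gives about $1/p$.

**Theorem 6.** *Suppose that all degrees lie in $[2,\Delta]$ and that $h=P(z,z)>0$. Let $B\subsetneq S$ contain $z$, and let every type outside $B$ have frequency at least $p_0$. If the matrix $(\Gamma(x,y))_{x,y\in B}$ has spectral radius $\rho_B<1$, then*
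$$\frac{V^*}{p^2}\ge\frac{h(1-\rho_B)(1-p)^2}{2\Delta^2}\sqrt{\frac{p_0}{p}} .$$

The condition $\rho_B<1$ says that exploration within the rare types is subcritical. In that case crawling gives at most a quadratic improvement on uniform sampling.

To see both sides of this barrier, consider the *ladder network*. Its types are $1,\dots,L$, all of degree $d\ge3$. For a fixed $q\in(0,1/2)$ and $\bar q=1-q$, a link leads one type up with probability $q$ and one type down with probability $\bar q$. At the ends, $P(1,1)=\bar q$ and $P(L,L)=q$. Thus $\pi(i)\propto(q/\bar q)^i$. The target is $p=\pi(L)$. Put
$$\rho=2(d-1)\sqrt{q\bar q}.$$

**Theorem 7.** *As $L\to\infty$, with constants depending only on $d$ and $q$,*
$$\frac{V^*}{p^2}=\begin{cases}\Theta\big(\log^2(1/p)\big),&\rho>1,\\[2pt] \Theta(p^{-\alpha}),&\rho<1,\end{cases}$$
*where*
$$\alpha=\frac{\log z_-}{\log(z_-z_+)}\in\Big(\frac12,1\Big),\qquad z_\pm=\frac{1\pm\sqrt{1-\rho^2}}{2(d-1)\bar q}.$$
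*Every crawler whose queries do not depend on the observed types has $\liminf_MR_M/p^2=\Omega(1/p)$, whatever its estimator.*

The exponent $\alpha$ tends to $1/2$ as $\rho\uparrow1$, and the polynomial cost disappears for $\rho>1$. The transition is therefore discontinuous. The last statement covers the walks of [2]–[5], because all degrees in the ladder are equal.

### C. Multiple Graphs

Now take $K$ ladder graphs on the same users, with the same $d$ and $q$ and with unit link costs. Call a crawler *separate* if, from a user reached through graph $k$, it follows only links of graph $k$. This class contains every combination of single-graph statistics, with any adaptive allocation and any final estimator.

**Corollary 1.** *Suppose $2(d-1)\sqrt{q\bar q}<1<2(Kd-1)\sqrt{q\bar q}$. Then every separate crawler has $\liminf_MR_M/p^2=\Omega(p^{-\alpha})$, with $\alpha>1/2$ as in Theorem 7, whereas $V^*/p^2=O(\log^2(1/p))$.*

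An example is $K=2$, $d=3$ and $q=0.02$. The two graphs have identical laws, so choosing between them gains nothing. The exponential gain arises because their links together sustain a crawl among the rare types, which neither graph does alone.

## VI. Related Work

*Graph sampling techniques.* The allocation question and the use of a pilot stage come from [1]. Gjoka et al. [6] walk on the union of several graphs, and Kurant et al. [7] choose stratifying edge weights heuristically. The variance reduction of self-repellent walks [8] is proved for a fixed graph that is visited many times over, a different regime from ours. In respondent-driven sampling, edge symmetry underlies the estimator of Salganik and Heckathorn [10] and the reversible flow parameterization of Fellows [11]. Weltz et al. [12] adapt recruitment in a branching model to maximize a cumulative outcome.

*Limits on sampling efficiency.* Chierichetti and Haddadan [9] determine the worst-case query complexity in terms of mixing time and average degree. Two results are closest to ours. Webber, Aristoff and Simpson [13] find the optimal variance of weighted ensemble splitting for one Markov kernel. Like $W^2$, it is a squared sum of standard deviations, but their estimator has a prescribed form and a state can be copied without limit. Glynn, Johari and Rasouli [14] find the best design for comparing two Markov chains along one trajectory. They use a convex program over occupation measures, for the maximum likelihood estimator and time-average regular policies. Our limit covers all estimators and crawlers. It optimizes over transfers and accounts for the finite supply of links, which causes the phase transition.

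*Methods.* The duality in our proof is of the kind used in optimal design since Elfving [15]. Armstrong [16] uses a least favorable direction to bound all adaptive treatment assignments. The identity $\pi f_b=\bar f$ is an instance of the mass transport principle [17], and the weighting in Theorem 4 is classical splitting and Russian roulette. A similar jump at exponent $1/2$ is known for the limit sets of branching random walks on trees [18].

## VII. Conclusions

We have determined the exact first-order error of estimating an average by crawling a sparse multi-relational configuration network, and given a crawler that attains it. The limit shows when a standard walk cannot be improved and when joint use of several graphs gives an exponential gain.

The limit is asymptotic in the budget for fixed $\theta$, and the pilot may be expensive when some types are very rare. If types are partly hidden, Theorem 1 remains a lower bound, but we do not claim that it is attained. On strongly clustered networks the crawler of Theorem 4 remains unbiased, but our results do not determine the optimal variance there.

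## Appendix

**Preliminaries.** Call $a\in\mathcal A$ *interior* if it is positive on all available queries and all supply constraints are strict. Such an allocation exists. If $c_0<\infty$, take $a_0=1/(2c_0)$ and the other entries small. If $c_0=\infty$, take $a\propto\mu$ and use (1).

It follows that $V^*<\infty$. In the first case take $b=0$. In the second, route the signed measure $\pi(x)(\bar f-f(x))$ along a spanning tree of the type graph, which gives a transfer with $f_b\equiv\bar f$.

A *direction* is $\dot\theta=(\dot\pi,\dot Q_1,\dots,\dot Q_K)$, where $\sum_x\dot\pi(x)=0$, and each $\dot Q_k$ is symmetric, vanishes where $Q_k$ does, and has row sums $\dot\pi(x)d_k(x)$. Then $\theta+t\dot\theta$ is a parameter for small $|t|$. The logarithmic derivatives of the laws $P_e$ at $t=0$ are the *scores*
$$s_0(y)=\frac{\dot\pi(y)}{\pi(y)},\qquad s_{x,k}(y)=\frac{\dot Q_k(x,y)}{Q_k(x,y)}-s_0(x).$$
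Write $I_e=P_e(s_e^2)$.

**Lemma 1.** *If $\dot\pi f=0$ for every direction, then $V\equiv0$. Otherwise, for every $a\ge0$,*
$$\frac1{V(a)}=\Phi(a):=\min\Big\{\sum_ea_eI_e:\ \dot\pi f=1\Big\}.$$

*Proof.* Let $\mathcal H$ be the direct sum, over $e\in\mathcal L\cup\{0\}$, of the spaces of mean-zero functions in $L^2(P_e)$. Let $\mathcal S\subset\mathcal H$ be the space of scores. An element $s\in\mathcal H$ belongs to $\mathcal S$ exactly when $s_0(x)+s_{x,k}(y)$ is symmetric on the support of each $Q_k$. Indeed, in that case $\dot\pi=\pi s_0$ and $\dot Q_k(x,y)=Q_k(x,y)(s_0(x)+s_{x,k}(y))$ define a direction.

Let $\psi^b\in\mathcal H$ have the components $f_b$ and $\mu_eb_e$, each centered. Then $\|\psi_e^b\|=\sigma_e(b)$, and for $s\in\mathcal H$,
$$\langle\psi^b-\psi^0,s\rangle=\sum_{k,x,y}Q_k(x,y)b_k(x,y)\big(s_0(x)+s_{x,k}(y)\big).$$
This vanishes for all $b$ exactly when $s\in\mathcal S$. Therefore
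$$\{\psi^b\}=\psi^0+\mathcal S^\perp,\qquad \langle\psi^b,s\rangle=\dot\pi f\quad(s\in\mathcal S). \tag{4}$$

If $\dot\pi f$ always vanishes, then $\psi^0\in\mathcal S^\perp$, so some $\psi^b$ is zero. Otherwise, (4) and Cauchy–Schwarz give $\varsigma(a,b)\Phi(a)\ge1$ whenever $\varsigma(a,b)$ is finite. This proves $V\ge1/\Phi$, including the case $\Phi=0$.

Suppose $\Phi(a)>0$. A nonnegative quadratic form attains its minimum on an affine space, so let $s$ attain $\Phi(a)$. The Lagrange condition is $(a_es_e)_e\in\Phi(a)\psi^0+\mathcal S^\perp$, where the multiplier is found by pairing with $s$. By (4), $(a_es_e/\Phi(a))_e$ equals some $\psi^b$. For this $b$ we have $\varsigma(a,b)=1/\Phi(a)$. ∎

The function $\Phi$ is upper semicontinuous, so the minimum defining $V^*$ is attained.

**Lemma 2.** *Fix a crawler and a direction with $\dot\pi f\ne0$. Let $\tau_M=M^{-1/3}/\|\dot\theta\|_\infty$, and let $N_e(t)$ be the expected number of queries $e$ under $\theta+t\dot\theta$. Let $\mathcal C$ be the set of subsequential limits of $N(t_M)/M$ as $M\to\infty$, over all choices $|t_M|\le\tau_M$. Then $\mathcal C\subset\mathcal A$ and*
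$$\liminf_MR_M(\theta)\ge\frac{(\dot\pi f)^2}{\sup_{a\in\mathcal C}\sum_ea_eI_e}.$$

*Proof.* Each query is chosen before its answer is drawn, and the number of unused links is never negative. Taking expectations gives
$$N_j(t)\le O(1)+\sum_eN_e(t)\Gamma_t(e,j),$$
where $\Gamma_t$ is computed at $\theta+t\dot\theta$. Together with the budget constraint, this proves $\mathcal C\subset\mathcal A$.

Given the crawler's random bits, the likelihood is the product of the probabilities of the answers. Its score is a sum of martingale differences. The Fisher information of the crawl is therefore
$$I(t)=O(1)+\sum_eN_e(t)\big(I_e+O(|t|)\big).$$
The van Trees inequality [19] states that, for a smooth likelihood and a smooth prior density vanishing at the ends of its interval, every estimator of $t$ has Bayes mean squared error at least $1/(\mathbb EI(t)+I_{\rm prior})$. Here $I_{\rm prior}$ is the Fisher information of the prior. A fixed smooth prior rescaled to $[-\tau_M,\tau_M]$ has $I_{\rm prior}=O(M^{2/3})=o(M)$. Since the target equals $\bar f+t\,\dot\pi f$ and the prior is supported in $B_M(\theta)$, the bound follows. ∎

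**Proof of Theorem 1.** If $V\equiv0$, there is nothing to prove. Otherwise, $\sum_ea_eI_e$ is linear in $a$ and continuous and convex in the direction, and $\mathcal A$ is compact and convex. The minimax theorem [20] and Lemma 1 give
$$\inf_{\dot\pi f=1}\ \max_{a\in\mathcal A}\sum_ea_eI_e=\max_{a\in\mathcal A}\Phi(a)=\frac1{V^*}.$$
Apply Lemma 2 to directions approaching this infimum. ∎

**Proof of Theorem 2.** If $\sum_ec_ea_e\le1$, Cauchy–Schwarz gives $\varsigma(a,b)\ge(\sum_e\sqrt{c_e}\sigma_e(b))^2$. Equality holds for the allocation of cost one with $a_e\propto\sigma_e(b)/\sqrt{c_e}$. Hence $V^*\ge W^2$, and some $a'$ of cost at most one has $V(a')=W^2$.

Put $C=\sum_{j\in\mathcal L}c_j\mu_j$ and $a=(1-\varepsilon)a'+\varepsilon\mu/C$, with $\mu_0=0$. Then $V(a)\le W^2/(1-\varepsilon)$. Every rate satisfies
$$\varepsilon/C\le r_e\le1/(c_e\mu_e)\le1/(\lambda C).$$
The ratio of any two rates is thus at most $d_{\min}-1$, so $a$ is smooth. Finally, smoothness and (1) give, for $j=(y,l)$,
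$$\sum_ea_e\Gamma(e,j)\ge\frac{r_j}{d(y)-1}\sum_{e\in\mathcal L}\mu_e\Gamma(e,j)=a_j .$$
Hence $a\in\mathcal A$. ∎

**Proof of Theorem 3.** Let $\theta'\in B_M(\theta)$ be the true parameter. All estimates below are uniform in $\theta'$.

*The pilot.* Its cost is $O(M^{4/5})$. We claim that, outside an event of probability $O(\exp(-cM^{1/12}))$ for some $c>0$, two things hold. Step 1 leaves at least $2\lceil M^{3/4}\rceil$ unused links of each class, and all entries of $\tilde\pi-\pi'$ and $\tilde P_e-P'_e$ are $O(M^{-1/3})$. Hoeffding's inequality proves this for Step 2, and for Step 1 when $c_0<\infty$.

When $c_0=\infty$, the classes followed by the walk form a Markov chain with transition probabilities $\Gamma'(e,j)/(d(y)-1)$, where $j=(y,l)$. By (1), the positive vector $\mu'$ is invariant. So the chain is irreducible provided its transition graph is connected when directions are ignored.

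Two classes $(y,l)$ and $(y,l')$ have a common predecessor, since a user of type $y$ can be entered through a third edge. If $Q_k(x,y)>0$, then $(x,k)$ has a successor at type $y$. Connectivity of the type graph now gives irreducibility.

For each class $(y,l)$, some possible transition enters and leaves a user of type $y$ through two other edges, so that a link of this class stays unused. This transition has positive stationary frequency. Empirical state and transition frequencies of a finite irreducible chain satisfy a Hoeffding bound, by the Poisson equation and Azuma's inequality, with constants uniform near $\theta$. The claim follows. We condition on a pilot for which it holds.

*The optimization.* Fix $\eta>0$. Mixing an optimal allocation with an interior one gives an interior $a^\circ$ and a transfer $b^\circ$ with $\varsigma(a^\circ,b^\circ)\le V^*+\eta$. If $c_0=\infty$, then $f_{b^\circ}$ is constant, so $\tilde f_{b^\circ}$ has oscillation $O(M^{-1/3})$. Thus $(a^\circ,b^\circ)$ is feasible in Step 3 for large $M$. The chosen pair therefore satisfies
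$$\tilde\varsigma(a,b)\le V^*+\eta+o(1).$$

*The supply of links.* Generate the answers for Step 4 in advance, as independent sequences with laws $P'_e$. A round needs $O(\sqrt M)$ links, and at least $M^{3/4}$ of each class are available at the start. The net change in the number of unused links of one class during a round is a sum of $O(T)$ independent bounded terms. Its mean is at least
$$T/\Lambda-O(TM^{-1/3})-O(1)\ge T/(2\Lambda).$$
By Hoeffding's inequality and a union bound, all these changes are nonnegative except with probability $O(M\exp(-cT/\Lambda^2))$. In that case every round can be completed. The output is bounded, so all failures together contribute $o(1)$ to $R_M$.

*The error.* Clipping cannot increase the error. It suffices to analyze the unclipped estimate computed from the answers generated in advance. Applying $\pi f_b=\bar f$ at $\theta'$ gives
$$\bar f(\theta')=\pi'\tilde f_b+\sum_{e\in\mathcal L}\mu'_e(P'_e-\tilde P_e)b_e .$$
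Hence
$$\hat f-\bar f(\theta')=(\hat P_0-\pi')\tilde f_b+\sum_{e\in\mathcal L}\tilde\mu_e(\hat P_e-P'_e)b_e+\sum_{e\in\mathcal L}(\tilde\mu_e-\mu'_e)(P'_e-\tilde P_e)b_e .$$
The last sum is $O(\Lambda M^{-2/3})$. If $c_0=\infty$, the first term is $O(M^{-1/3-1/4})$. Both are $o(M^{-1/2})$.

The remaining terms are independent centered sample means. Their sample sizes are $a_eM(1-o(1))$, because $a_e\ge1/\Lambda$. Their total variance is
$$\frac{1+o(1)}M\big(\tilde\varsigma(a,b)+O(\Lambda^3M^{-1/3})\big).$$
Thus $\limsup R_M\le V^*+\eta$. Let $\eta\to0$ and apply Theorem 1. ∎

**Proof of Theorem 4.** Consider a network with $n$ users. The random decision to follow a link preserves its expected weight. Each link carries expected weight $1/(nJ)$ in generation 1. A link at a user of type $y$ receives a share $1/(d(y)-1)$ from each of $d(y)-1$ incoming links. By induction, each link carries expected weight $1/(nJ)$ in every generation, and $1/n$ in total.

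The terms containing $\beta$ therefore cancel in $\mathbb EZ$. The terms containing $b$ cancel between the two directions of each edge. What remains is the average of $f$.

In the model, the choice of $J$ and smoothness imply, by induction, that no link of class $e$ is offered more than $w_e$. So every followed link of that class carries exactly $w_e$. By (1), the expected weight of class $e$ in each generation is $\mu_e/J$. The expected number of followed links of class $e$ is thus $\mu_e/w_e=a_e/a_0$, and the expected cost is $\sum_ec_ea_e/a_0\le1/a_0$.

The first two terms of $Z$ equal $f_b(x_0)$, and the subsequent terms are martingale differences. Hence
$$\operatorname{Var}Z=\sigma_0^2(b)+\sum_{e\in\mathcal L}\frac{a_e}{a_0}w_e^2\operatorname{Var}_{P_e}(b_e)=a_0\,\varsigma(a,b).$$
Finally, $Z$ and the cost are bounded uniformly over networks with types in $S$. Their joint law is determined by the law of the radius-$J$ neighborhood of the seed. This proves the last statement. ∎

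**Two directions.** The remaining proofs use two directions for $K=1$.

First, given any function $u$ on $S$, let $C=\pi(u+Pu)$ and set $\dot Q(x,y)=Q(x,y)(u(x)+u(y)-C)$. The corresponding scores are
$$s_0=u+Pu-C,\qquad s_x(y)=u(y)-Pu(x). \tag{5}$$

Second, let $f=\mathbf 1_z$, $p=\pi(z)$ and $h=P(z,z)>0$. Let $\theta^z$ describe the network in which every user has type $z$, and take $\dot\theta=\theta^z-\theta$. Then $\dot\pi f=1-p$, and the scores are
$$s_0=\mathbf 1_z/p-1,\qquad s_z=(\mathbf 1_z/h-1)/p,\qquad s_x=0\quad(x\ne z).$$
Consequently
$$\frac{(\dot\pi f)^2}{\sum_ea_eI_e}\ge\frac{p^2(1-p)^2}{a_0p+a_z/h}. \tag{6}$$

**Proof of Theorem 5.** By (1), the allocation $\nu$, with $\nu_0=0$, satisfies the supply constraints strictly. Take $b(x,y)=(u(y)-u(x))/\bar d$. Then $f_b\equiv\bar f$ and $\psi^b_x=\nu(x)s_x$, with $s$ as in (5). Hence $\varsigma(\nu,b)=\sigma^2$, so $V^*\le\sigma^2$.

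By (4), direction (5) has $\dot\pi f=\sigma^2$. It also has $I_x=v(x)$ and $I_0=\operatorname{Var}_\pi(u+Pu)$. Thus $\sum_ea_eI_e\le\kappa$ on $\mathcal A$, and Lemma 1 gives $V^*\ge\sigma^4/\kappa$. The condition in the theorem is equivalent to $\kappa=\sigma^2$, so it is sufficient.

Conversely, suppose $\kappa>\sigma^2$. Choose $e$ with $I_e/c_e=\kappa$. For small $\eta>0$, the allocation $a^\eta=(1-\eta)\nu+\eta\mathbf 1_e/c_e$ belongs to $\mathcal A$. The computations above show that $\Phi(\nu)=1/\sigma^2$, with minimizer $s/\sigma^2$.

The quadratic form defining $\Phi(\nu)$ is positive definite on $\mathcal S$. Indeed, if all link scores vanish, then $s_0$ is constant by connectivity, and hence zero. So the minimizer $s^\eta$ for $a^\eta$ converges to $s/\sigma^2$ as $\eta\to0$. For small $\eta$,
$$\Phi(a^\eta)\ge(1-\eta)\Phi(\nu)+\eta\|s^\eta_e\|^2/c_e>1/\sigma^2,$$
because $\|s^\eta_e\|^2/c_e\to\kappa/\sigma^4$. Thus $V^*<\sigma^2$. ∎

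**Proof of Theorem 6.** Put $\omega_x=\mu_x(d(x)-1)$. Since $\omega_x\Gamma(x,y)=(d(x)-1)Q(x,y)(d(y)-1)$, the matrix
$$A(x,y)=\sqrt{\omega_x/\omega_y}\ \Gamma(x,y)$$
is symmetric. It is similar to $\Gamma$, so its norm is at most $\Delta-1$, and its restriction to $B$ has norm $\rho_B$.

For $a\in\mathcal A$, put $\xi_x=a_x/\sqrt{\omega_x}$. The supply constraints become
$$0\le\xi\le A\xi+a_0\,\mu/\sqrt\omega .$$
We have $\|\mu/\sqrt\omega\|_2^2=\sum_x\pi(x)d(x)/(d(x)-1)\le2$ and $\|\xi_{S\setminus B}\|_2\le(1-a_0)/\sqrt{p_0}$. Restricting to $B$ and taking norms gives
$$(1-\rho_B)\|\xi_B\|_2\le\frac{(\Delta-1)(1-a_0)}{\sqrt{p_0}}+\sqrt2\,a_0\le\frac\Delta{\sqrt{p_0}} .$$
Since $\omega_z\le\Delta^2p$, we obtain $a_z\le\Delta^2\sqrt{p/p_0}/(1-\rho_B)$. The same quantity bounds $a_0p$. Now apply (6) and Lemma 1. ∎

**Proof of Theorem 7.** Put $m=d-1$, so that $\Gamma=mP$ on link classes and $m\bar q>1$. Note that $p=\Theta((q/\bar q)^L)$.

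Define a transfer by $Q(i,i+1)b(i,i+1)=p\,\pi(\{1,\dots,i\})$ for $i<L$. Then $f_b\equiv p$, and
$$\sigma_i^2(b)\le\sum_{j:P(i,j)>0}\frac{(Q(i,j)b(i,j))^2}{P(i,j)}\le\frac{p^2}{q\bar q}.$$
Therefore
$$V(a)\le\frac{p^2}{q\bar q}\sum_{i=1}^L\frac1{a_i}. \tag{7}$$

*The case $\rho>1$.* Consider the $\ell\times\ell$ tridiagonal matrix with zero diagonal, entries $mq$ above it and entries $m\bar q$ below it. Its spectral radius tends to $\rho$ as $\ell\to\infty$. Fix $\ell$ for which this radius is at least one. Its positive left Perron vector, placed on any $\ell$ consecutive types, satisfies the supply constraints. Normalizing and averaging over all such windows gives $a\in\mathcal A$ with $a_i=\Omega(1/L)$ for every $i$. By (7), $V^*=O(p^2L^2)$.

For the lower bound, use (5) with $u(i)=i$. Then $I_i\le1$. Because $\pi$ decays geometrically, $C$ and $I_0$ are bounded. Also $\dot\pi f=p\,s_0(L)=p(2L-O(1))$. Since $\sum_ea_e\le1$, Lemma 1 gives $V^*=\Omega(p^2L^2)$.

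*The case $\rho<1$.* The numbers $z_\pm$ are the roots of $z=m(q+\bar qz^2)$. They satisfy $0<z_-<z_+<1$ and $z_-z_+=q/\bar q$. The sequence
$$a_i=z_-^i\big(1-(z_-/z_+)^{L+1-i}\big)$$
solves $a_i=m(qa_{i-1}+\bar qa_{i+1})$ for $2\le i\le L$, with $a_{L+1}=0$. So it satisfies the supply constraints for $i\ge2$ without uniform sampling. The constraint at $i=1$ holds because $m\bar q>1$. The sum of the sequence is bounded, so after normalization $a_i=\Omega(z_-^i)$. By (7), $V^*=O(p^2z_-^{-L})$.

For the lower bound, let $a\in\mathcal A$ and $\varphi(i)=z_-^{-i}$. Multiply the supply constraints by $\varphi$ and add them:
$$\sum_{i=1}^La_i\big(\varphi(i)-mP\varphi(i)\big)\le a_0\,d\,\pi\varphi. \tag{8}$$
The right side is $O(\sum_iz_+^i)=O(1)$. On the left, the terms with $1<i<L$ vanish, and the term $i=1$ is bounded. The coefficient of $a_L$ is $mq(z_-^{-1}-1)z_-^{-L}$. Hence $a_L=O(z_-^L)$. Since also $p=O(z_-^L)$, (6) and Lemma 1 give $V^*=\Omega(p^2z_-^{-L})$. Finally, $z_-^{-L}=\Theta(p^{-\alpha})$.

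*Queries that ignore types.* All degrees are equal, so at every parameter the distribution of types is stationary for $P$. If the queries do not depend on types, each visited user has this distribution. Every allocation in the set $\mathcal C$ of Lemma 2 then has $a_L\le p$. Lemma 2 and (6) give $\liminf R_M=\Omega(p)$. ∎

**Proof of Corollary 1.** Take the allocation $a$ and the transfer $b$ constructed above for a single ladder of degree $Kd$, for which $\rho>1$. Set $a_{i,k}=a_i/K$ and $b_k=b$. Since $\sum_k(d-\mathbf 1_{\{k=l\}})=Kd-1$, the supply constraints hold. Also $\sigma_{i,k}=\sigma_i/K$, so the value of $\varsigma$ is unchanged. Thus $V^*=O(p^2L^2)$.

For a separate crawler, a link query produces only $d-1$ links that may be followed, and a uniform query produces $Kd$. Count these links as in Lemma 2, and put $a_i=\sum_ka_{i,k}$. Every allocation in $\mathcal C$ satisfies
$$a_j\le(d-1)\sum_{i=1}^La_iP(i,j)+Kd\,a_0\pi(j).$$
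So (8) holds with its right side multiplied by $K$, and again $a_L=O(z_-^L)$. The direction $\theta^L-\theta$ has the same scores in each graph as in the single-graph case. Hence (6) holds with $a_L=\sum_ka_{L,k}$, and Lemma 2 gives $\liminf R_M=\Omega(p^{2-\alpha})$. ∎
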